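\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bib}{\par\noindent\hangindent=0.5 true cm\hangafter=1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\hspace{6pt}}
\def\i{{\rm i}}

\title{\bf A second-moment proof of the null expansion of a specification test for the variance function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-contained proof is given of the expansion on which Pardo-Fern\'andez and Jim\'enez-Gamero (2018) base their test for a parametric variance function in nonparametric regression. The proof conditions on the covariates and computes second moments. It rests on two facts: the matrix of smoothing weights is nearly symmetric, and the supremum of a function is bounded by its Sobolev norm. It needs neither uniform $n^{-1/4}$ rates, nor a uniform linearization of the variance estimator, nor projections of $U$-statistics. The remainders are controlled on the whole real line, under weaker smoothness and bandwidth conditions than the original ones. Local alternatives are covered as well.
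\end{abstract}

\section{Introduction}

Let a response $Y$ and a real covariate $X$ be related through
\begin{equation}\label{model}
Y=m(X)+\sigma(X)\varepsilon,
\end{equation}
where $\varepsilon$ has mean 0 and variance 1 and is independent of $X$, and $X$ has a density $f$ with support $R$. None of $m$, $\sigma$, $f$ or the law of $\varepsilon$ is known. The hypothesis of interest is that the variance function lies in a given family,
\[
H_0:\ \sigma^2(\cdot)=\sigma^2(\cdot\,;\theta)\ \text{ on } R,\ \text{ for some }\theta\in\Theta\subset\mathbb{R}^p .
\]

The available tests use the residuals in different ways. Some compare the empirical distribution functions of residuals standardized with and without $H_0$ (Dette et al., 2007); others cumulate squared pseudo-residuals in a fixed design (see, for example, Dette and Hetzler, 2009); others measure the dependence between residuals and covariates (Hu et al., 2022). Pardo-Fern\'andez and Jim\'enez-Gamero (2018) (henceforth PJ) compare empirical characteristic functions (ecfs). Their main result, Theorem 3, states that under $H_0$ the difference of the two ecfs is, to first order, a fixed function times an average of independent variables.

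The proof in PJ, which is the only one known to us, starts from uniform $o_P(n^{-1/4})$ rates for the kernel estimators of $m$ and $\sigma$, for which it refers to Hansen (2008). It then expands each ecf separately, with the help of Lemmas 10 and 11 of Pardo-Fern\'andez et al.\ (2015). The second lemma carries the main step, which reduces the effect of estimating $\sigma$ to a sum of independent terms. The method for that step is displayed in PJ for dependent data: linearize the estimator uniformly, with error $o_P(n^{-1/2})$, and apply the Hoeffding decomposition to the resulting double sum. Related work on residual ecfs also starts from uniform rates (see, for example, Hu\v{s}kov\'a et al., 2016).

The proof below uses none of these results. The two residuals of an observation differ only in scale, so a single differentiation compares the two ecfs. What remains is a weighted average of the errors of the variance estimators, and two observations deal with it. First, the smoothing matrix is nearly symmetric. Its columns therefore nearly sum to one, as its rows do, which gives the leading term; and the first-order bias is antisymmetric, so it cancels in the average. Second, the inequality $\sup|g|^2\le\int(|g|^2+|g'|^2)$ turns uniformity, both in the covariate and in the argument of the ecf, into a variance calculation.

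Several ingredients have precedents. Taylor expansion of a residual ecf is standard and is used in PJ. Treating a smoother as a matrix of weights given the covariates, with its diagonal removed, is in the spirit of M\"uller et al.\ (2004). The uniform bound \eqref{unif} is of the kind that Parzen (1962) and Bierens (1983) obtain by Fourier inversion. That a symmetric kernel doubles the order of the bias of an averaged estimator is known for the integrated squared density (see, for example, Gin\'e and Nickl, 2008). The contribution here is to combine these devices into a direct proof.

Section~\ref{stat} recalls the statistic, Section~\ref{main} states the results, and Section~\ref{disc} comments on their scope. Complete proofs are in the Appendix.

Throughout, limits are taken as $n\to\infty$ and inequalities are asserted for large $n$; $C$ is a positive constant that may change from line to line but does not depend on $n$, on indices or on the arguments $x$ and $t$; $\i=\sqrt{-1}$; $\|g\|_w^2=\int|g|^2w$; and $\av{u}=n^{-1}\sum_{j=1}^nu_j$, with products taken termwise, so that $\av{uv}=n^{-1}\sum_ju_jv_j$.

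\section{The test statistic}\label{stat}

The data $(X_j,Y_j)$, $1\le j\le n$, are drawn independently from \eqref{model}, with errors $\varepsilon_j$. Take a kernel $K$ and a bandwidth $h=h_n$, write $y_k=(X_k-x)/h$, and put
\begin{equation}\label{weights}
M(x)=\frac1{nh}\sum_{k=1}^nK(y_k)z(y_k)z(y_k)^T,\qquad
W_k(x)=\frac{K(y_k)}{nh}\,z(0)^TM(x)^{-1}z(y_k).
\end{equation}
The choice $z(y)=1$ gives the Nadaraya--Watson weights, and $z(y)=(1,y)^T$ gives the local-linear weights. Both are allowed in what follows. The estimators of PJ are
\[
\hat m(x)=\sum_{k=1}^nW_k(x)Y_k,\qquad \hat\sigma^2(x)=\sum_{k=1}^nW_k(x)\{Y_k-\hat m(x)\}^2,
\]
and a minimizer $\hat\theta$ over $\Theta$ of
\[
S_n(\theta)=\frac1n\sum_{j=1}^n\left[\{Y_j-\hat m(X_j)\}^2-\sigma^2(X_j;\theta)\right]^2 .
\]
They yield the residuals
\[
\hat\varepsilon_j=\frac{Y_j-\hat m(X_j)}{\hat\sigma(X_j)},\qquad
\hat\varepsilon_{0j}=\frac{Y_j-\hat m(X_j)}{\sigma(X_j;\hat\theta)},
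\]
with ecfs $\hat\varphi(t)=n^{-1}\sum_j\exp(\i t\hat\varepsilon_j)$ and $\hat\varphi_0(t)=n^{-1}\sum_j\exp(\i t\hat\varepsilon_{0j})$. For an integrable $w\ge0$, the test rejects for large values of
\[
T_n=\|\hat\varphi-\hat\varphi_0\|_w^2 .
\]
The proofs show that all weights and residuals are well defined with probability tending to one. On the complementary event they may be given any values.

\section{Main results}\label{main}

The conditions on the model and the smoother are the following.

\begin{description}
\item[Assumption A:]
\item[\qquad A.1] $R$ is a compact interval; $f$, $m$ and $\sigma$ are Lipschitz on $R$; $f$ and $\sigma$ are positive on $R$; and $E(\varepsilon^4)<\infty$.
\item[\qquad A.2] $K$ is a symmetric, compactly supported, Lipschitz density.
\item[\qquad A.3] $nh^4\to0$ and $nh^2\to\infty$.
\end{description}

These are weaker than the conditions of PJ, who require two continuous derivatives of $f$, $m$, $\sigma$ and $K$, and $nh^2/\ln n\to\infty$. The conditions on the parametric family are theirs. Let $\theta_0$ be the unique minimizer over $\Theta$ of
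\[
S(\theta)=E\left([\{Y-m(X)\}^2-\sigma^2(X;\theta)]^2\right).
\]
Under $H_0$ this is the true parameter. With dots denoting derivatives in $\theta$, put $\Omega=E\{\dot\sigma^2(X;\theta_0)\dot\sigma^2(X;\theta_0)^T\}$.

\begin{description}
\item[Assumption B:]
\item[\qquad B.1] $\inf_{\|\theta-\theta_0\|>\delta}S(\theta)>S(\theta_0)$ for every $\delta>0$.
\item[\qquad B.2] $\theta_0$ is an interior point of the compact set $\Theta$.
\item[\qquad B.3] The derivatives of $\sigma^2(x;\theta)$ in $\theta$ up to order two exist and are continuous in $(x,\theta)$, and $\sigma(x;\theta)$ is bounded away from zero for $x\in R$ and $\theta$ near $\theta_0$.
\item[\qquad B.4] $\Omega$ is invertible.
\end{description}

Under Assumptions A and B and $H_0$, the estimator of $\theta_0$ has the representation stated in PJ,
\begin{equation}\label{theta}
\sqrt n(\hat\theta-\theta_0)=\Omega^{-1}\frac1{\sqrt n}\sum_{j=1}^n(\varepsilon_j^2-1)\sigma^2(X_j;\theta_0)\dot\sigma^2(X_j;\theta_0)+o_P(1).
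\end{equation}
This too is proved in the Appendix.

\subsection{Asymptotic null distribution}

Let $\varphi$ be the characteristic function of $\varepsilon$, and define
\[
\mu=E\{\dot\sigma^2(X;\theta_0)/\sigma^2(X;\theta_0)\},\qquad
D(x)=1-\sigma^2(x;\theta_0)\,\mu^T\Omega^{-1}\dot\sigma^2(x;\theta_0).
\]
The next two statements contain Theorem 3 and Corollary 4 of PJ.

\begin{theorem}\label{null}
Under Assumptions A and B and the hypothesis $H_0$,
\[
\sqrt n\{\hat\varphi(t)-\hat\varphi_0(t)\}=-\frac t2\varphi'(t)\frac1{\sqrt n}\sum_{j=1}^n(\varepsilon_j^2-1)D(X_j)+tR_1(t)+t^2R_2(t),
\]
where $\sup_{t\in\mathbb R}|R_k(t)|=o_P(1)$ for $k=1,2$.
\end{theorem}

\begin{corollary}\label{law}
If, in addition, $\int t^4w(t)dt<\infty$, then $nT_n$ converges in law to $\upsilon^2Z^2$, where $Z$ is standard normal and
$\upsilon^2=\frac14\|t\varphi'(t)\|_w^2\,E\{(\varepsilon^2-1)^2\}\,E\{D^2(X)\}$.
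\end{corollary}

\begin{remark}\rm
PJ call $R$ compact in their Assumption A and an interval in their Section 6. Our proof applies unchanged to finite unions of intervals. Arbitrary compact sets cannot be allowed, because the statistic may then be undefined. For instance, let $X$ be uniform on $\{0\}\cup\bigcup_{k\ge1}[k^{-1},k^{-1}+k^{-8}]$. The interval with $k=\lceil n^{1/8}\rceil$ is at a distance of order $n^{-1/4}\gg h$ from the others. With probability bounded away from zero it contains exactly one $X_j$, and then $\hat\varepsilon_j$ does not exist.
\end{remark}

\subsection{Local power}

The same argument gives Theorem 9 of PJ, which concerns the alternatives
\[
H_{1,n}:\ \sigma^2(x)=\sigma^2(x;\theta_0)+n^{-1/2}r(x),\quad x\in R .
\]

\begin{theorem}\label{local}
Let Assumptions A and B hold for the limiting model $\sigma=\sigma(\cdot\,;\theta_0)$, and let $r$ be Lipschitz. Under $H_{1,n}$, the expansion of Theorem~\ref{null} holds with $-\frac t2\varphi'(t)\,d$ added to its right-hand side, where $d=E\{r(X)D(X)/\sigma^2(X;\theta_0)\}$.
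\end{theorem}

\section{Discussion and extensions}\label{disc}

The proof uses uniform convergence of the kernel estimators only without a rate. All the rates it needs for them concern averages over the sample. This also settles two points in the sketch of PJ. The usual uniform rate $\{\ln n/(nh)\}^{1/2}$ is $o(n^{-1/4})$ only if $nh^2/(\ln n)^2\to\infty$, which is slightly more than they assume. Moreover, three of their remainders are bounded only in $\|\cdot\|_w$, whereas the theorem asserts a bound that is uniform in $t$.

As in PJ, $\hat\sigma^2$ may use a second bandwidth satisfying A.3. If primes mark quantities formed with that bandwidth, $b_j-a_j^2$ in \eqref{exact} becomes $b_j'-2a_ja_j'+a_j^2$, and the quadratic terms are absorbed in the same way. Fixed alternatives and dependent data are not treated here. In an autoregression, conditioning on the covariates does not leave the errors independent, so a different argument would be needed.

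\appendix
\section{Proofs}

Write $m_j=m(X_j)$, $\sigma_j=\sigma(X_j)$, $\dot\sigma_j^2=\dot\sigma^2(X_j;\theta_0)$ and $\eta_j=\varepsilon_j^2-1$. After rescaling $K$ and $h$, we may suppose that $K$ vanishes outside $[-1,1]$. Assumption A.3 says exactly that
\begin{equation}\label{band}
h+(nh)^{-1/2}=o(n^{-1/4}).
\end{equation}

Let $\HH$ be the separable Hilbert space of locally absolutely continuous $g:\mathbb R\to\mathbb C$ with $\|g\|_\HH^2=\int(|g|^2+|g'|^2)<\infty$. Since $|g(t)|^2\le\int2|gg'|$,
\begin{equation}\label{sob}
\sup_t|g(t)|\le\|g\|_\HH .
\end{equation}
As a first application, let $A(x)=(nh)^{-1}\sum_k\xi_kL\{(X_k-x)/h\}$, where $L$ is Lipschitz with compact support and $\xi$ is one of $1$, $\varepsilon$, $\eta$. The functions $y\mapsto\xi_kL(X_k/h-y)$ are independent elements of $\HH$ with norms $|\xi_k|\,\|L\|_\HH$. Their variances add, so
\begin{equation}\label{unif}
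E\sup_x|A(x)-EA(x)|^2\le C/(nh^2)\to0 .
\end{equation}

\subsection{Two lemmas}

The first lemma describes the matrix $W_{jk}=W_k(X_j)$.

\begin{lemma}\label{lemW}
Under Assumption A, with probability tending to one, $W_{jk}=0$ whenever $|X_j-X_k|>h$, and
\begin{gather}
\sum_kW_{jk}=1,\qquad \max_k|W_{jk}|\le\frac C{nh},\qquad \sum_k(|W_{jk}|+|W_{kj}|)\le C\qquad\text{for all }j,\label{size}\\
\frac1n\sum_{j,k}|W_{jk}-W_{kj}|\le n^{-1/4}.\label{sym}
\end{gather}
Furthermore, $\max_j|\sum_kW_{jk}\xi_k|=o_P(1)$ for $\xi=\varepsilon$ and $\xi=\eta$.
\end{lemma}

\pf{Proof}
We have $EM(x)=\int K(y)z(y)z(y)^Tf(x+hy)dy$. For $x\in R$, one of $[x-h,x]$ and $[x,x+h]$ lies in $R$, and both $\int_{-1}^0Kzz^T$ and $\int_0^1Kzz^T$ are positive definite. By \eqref{unif}, with probability tending to one, the eigenvalues of $M(x)$ therefore lie in $[1/C,C]$ for all $x\in R$. We work on this event. The last assertion of the lemma follows from \eqref{weights} and \eqref{unif}, with $L$ an entry of $Kz$ and $EA=0$.

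Put $\kappa_{jk}=K\{(X_k-X_j)/h\}/(nh)=\kappa_{kj}$. Then $|W_{jk}|\le C\kappa_{jk}$ and $\sum_k\kappa_{jk}=M_{11}(X_j)\le C$. As $z(y)^Tz(0)=1$, we also have $\sum_kW_k(x)=z(0)^TM(x)^{-1}M(x)z(0)=1$. This leaves only \eqref{sym}.

Let $M_0=\int Kzz^T$ and $e_j=\|M(X_j)-f(X_j)M_0\|$. Since $K$ is a symmetric density, $z(0)^TM_0^{-1}z(y)=1$. Thus replacing $M(X_j)$ by $f(X_j)M_0$ in \eqref{weights} turns $W_{jk}$ into $\kappa_{jk}/f(X_j)$. Both matrices have bounded inverses, so the error is at most $C\kappa_{jk}e_j$. As $1/f$ is Lipschitz,
\[
|W_{jk}-W_{kj}|\le C\kappa_{jk}(e_j+e_k+h),
\]
and the left side of \eqref{sym} is at most $C(\av e+h)$.

Conditioning on $X_j=x$ alters one summand of $M(x)$, by at most $C/(nh)$. The entries of $M(x)$ have variances at most $C/(nh)$. Finally, $\|EM(x)-f(x)M_0\|$ is at most $Ch$, except within $h$ of an endpoint of $R$, where it is at most $C$. Integrating over $x$ gives $Ee_j\le C\{h+(nh)^{-1/2}\}$. Now \eqref{band} and Markov's inequality yield \eqref{sym}. $\Box$

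\bigskip

Next, standardize the $k$th response at the $j$th covariate, and smooth:
\[
\zeta_{jk}=\frac{Y_k-m_j}{\sigma_j}=\frac{\sigma_k}{\sigma_j}\varepsilon_k+\frac{m_k-m_j}{\sigma_j},\qquad
a_j=\sum_kW_{jk}\zeta_{jk},\qquad b_j=\sum_kW_{jk}(\zeta_{jk}^2-1).
\]
Because the rows of $W$ sum to one, we have the exact identities
\begin{equation}\label{exact}
Y_j-\hat m(X_j)=\sigma_j(\varepsilon_j-a_j),\qquad \hat\sigma^2(X_j)=\sigma_j^2(1+b_j-a_j^2).
\end{equation}

\begin{lemma}\label{lemab}
Let Assumption A hold. Let $G_j=G(X_j,\varepsilon_j)$ take values in a separable Hilbert space, with $E(G_j\mid X_j)=0$ and $E(\|G_j\|^2\mid X_j)\le C$. Then, for $u=a$ and for $u=b$,
\[
\text{\rm(i) }\max_j|u_j|=o_P(1),\quad
\text{\rm(ii) }\av{(1+\varepsilon^2)u^2}=o_P(n^{-1/2}),\quad
\text{\rm(iii) }\|\av{Gu}\|=o_P(n^{-1/2}).
\]
Moreover, {\rm(iv)} $\av b=\av\eta+o_P(n^{-1/2})$.
\end{lemma}

\pf{Proof}
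Let $E_X$ denote expectation given the covariates, which we restrict to the event of Lemma~\ref{lemW}. The moment bounds below are uniform on that event, so Markov's inequality turns them into unconditional bounds in probability.

Take $\xi=\varepsilon$ if $u=a$, and $\xi=\eta$ if $u=b$. By A.1, $u_j=\sum_kW_{jk}(\xi_k+\delta_{jk})$, where $\delta_{jk}$ involves no error other than $\varepsilon_k$, and $|\delta_{jk}|\le Ch(1+\varepsilon_k^2)$ whenever $W_{jk}\neq0$. Split $u_j=N_j+\beta_j+\rho_j$ into noise, bias and remainder:
\[
N_j=\sum_{k\ne j}W_{jk}\xi_k,\qquad \beta_j=E_Xu_j,\qquad
\rho_j=W_{jj}\xi_j+\sum_kW_{jk}(\delta_{jk}-E_X\delta_{jk}).
\]
By \eqref{size}, $\sum_kW_{jk}^2\le C/(nh)$. Hence
\begin{equation}\label{mom}
E_XN_j^2\le\frac C{nh},\qquad |\beta_j|\le Ch,\qquad
E_X\sum_j\{\rho_j^2+(W_{jj}\xi_j)^2\}\le C\Big(\frac1{nh^2}+h\Big)\to0 .
\end{equation}
In particular, $\max_j(|\rho_j|+|W_{jj}\xi_j|)=o_P(1)$, and (i) follows from the last assertion of Lemma~\ref{lemW}. Also $\av{\rho^2}=o_P(1/n)$, so the Cauchy--Schwarz inequality gives
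\[
\av{(1+\varepsilon^2+\|G\|)\,|\rho|}=o_P(n^{-1/2}).
\]
Together with $\max_j|\rho_j|=o_P(1)$, this lets us discard $\rho$ in (ii)--(iv).

(ii) Since $N_j$ does not involve $\varepsilon_j$, \eqref{mom} and \eqref{band} give
\[
E_X\{(1+\varepsilon_j^2)(N_j+\beta_j)^2\}\le C\{(nh)^{-1}+h^2\}=o(n^{-1/2}).
\]

(iii) By independence, $E_X\|\av{G\beta}\|^2\le Ch^2/n$. The products $G_j\xi_k$, $j\ne k$, have bounded second moments. Two of them are orthogonal unless their index sets $\{j,k\}$ coincide, since otherwise some index occurs in only one of the four centered factors. Hence
\[
E_X\|\av{GN}\|^2=\frac1{n^2}\sum_{j<k}E_X\|W_{jk}G_j\xi_k+W_{kj}G_k\xi_j\|^2
\le\frac C{n^2}\sum_{j,k}W_{jk}^2\le\frac C{n^2h}=o(1/n).
\]

(iv) Here $u=b$. For the noise, $\av N-\av\eta=\av{\gamma\eta}$, with
\[
\gamma_k=\sum_{j\ne k}W_{jk}-1=\sum_j(W_{jk}-W_{kj})-W_{kk}.
\]
By \eqref{size} and \eqref{sym}, $|\gamma_k|\le C$ and $\av{|\gamma|}\to0$. Thus $E_X\av{\gamma\eta}^2\le C\av{\gamma^2}/n=o(1/n)$. For the bias, if $|X_j-X_k|\le h$ then
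\[
E_X\zeta_{jk}^2-1=\frac{\sigma_k^2}{\sigma_j^2}-1+\frac{(m_k-m_j)^2}{\sigma_j^2}=2\ln\frac{\sigma_k}{\sigma_j}+O(h^2).
\]
The logarithm is $O(h)$ and changes sign when $j$ and $k$ are exchanged. So, by \eqref{size}, \eqref{sym} and \eqref{band},
\[
\av\beta=\frac1n\sum_{j,k}(W_{jk}-W_{kj})\ln\frac{\sigma_k}{\sigma_j}+O(h^2)=O(hn^{-1/4}+h^2)=o(n^{-1/2}).\qquad\Box
\]

\subsection{Proofs of the results in Section \ref{main}}

\pf{Proof of (\ref{theta})}
This is the classical least squares argument. It uses the uniform law of large numbers (Jennrich, 1969, Theorem 2): if $V_1,V_2,\dots$ are independent copies of $V$, and $q(V,\theta)$ is measurable in $V$ and continuous in $\theta$ on a compact set, with $E\sup_\theta|q(V,\theta)|<\infty$, then almost surely $n^{-1}\sum_jq(V_j,\theta)\to Eq(V,\theta)$ uniformly in $\theta$.

By \eqref{exact}, both $S_n(\theta)-S_n(\theta_0)$ and the Hessian $\ddot S_n(\theta)$ are averages of affine functions of $\sigma_j^2(\varepsilon_j-a_j)^2$, with uniformly bounded coefficients. By Lemma~\ref{lemab}(i), replacing each $a_j$ by $0$ changes them by $o_P(1)$, uniformly in $\theta$. They therefore converge uniformly, in probability, to $S(\theta)-S(\theta_0)$ and to the continuous function $\ddot S(\theta)$. The first limit and B.1 give $\hat\theta\to\theta_0$ in probability. Under $H_0$ we have $\ddot S(\theta_0)=2\Omega$. So, by B.2, with probability tending to one,
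\[
0=\dot S_n(\hat\theta)=\dot S_n(\theta_0)+\{2\Omega+o_P(1)\}(\hat\theta-\theta_0).
\]
Parts (ii) and (iii) of Lemma~\ref{lemab}, with $G_j=\sigma_j^2\dot\sigma_j^2\varepsilon_j$, give
\begin{equation}\label{score}
-\tfrac12\dot S_n(\theta_0)=\av{\sigma^2\dot\sigma^2(\eta-2\varepsilon a+a^2)}=\av{\sigma^2\dot\sigma^2\eta}+o_P(n^{-1/2}).
\end{equation}
The last average is $O_P(n^{-1/2})$, and \eqref{theta} follows from B.4. $\Box$

\pf{Proof of Theorem \ref{null}}
Put $c_j=\sigma^2(X_j;\hat\theta)/\sigma_j^2-1$. By B.3 and \eqref{theta}, uniformly in $j$,
\begin{equation}\label{c}
c_j=(\hat\theta-\theta_0)^T\dot\sigma_j^2/\sigma_j^2+O_P(1/n)=O_P(n^{-1/2}).
\end{equation}
In view of Lemma~\ref{lemab}(i), we may assume that all $|a_j|$, $|b_j|$, $|c_j|$ are at most $1/4$. Fix $j$ and $t$, and define
\[
F(s)=\exp\{\i t(\varepsilon_j-a_j)(1+s)^{-1/2}\},\quad |s|\le\tfrac12,\qquad\quad \psi_j(t)=\i\varepsilon_j\exp(\i t\varepsilon_j).
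\]
By \eqref{exact}, $\exp(\i t\hat\varepsilon_j)=F(b_j-a_j^2)$ and $\exp(\i t\hat\varepsilon_{0j})=F(c_j)$. We have
$F'(s)=-\frac{\i t}2(\varepsilon_j-a_j)(1+s)^{-3/2}F(s)$. For $q=1/2$ and $q=3/2$, the number $(\varepsilon_j-a_j)(1+s)^{-q}$ is within $C(1+|\varepsilon_j|)(|a_j|+|s|)$ of $\varepsilon_j$. Therefore
\[
\left|F'(s)+\tfrac t2\psi_j(t)\right|\le C(|t|+t^2)(1+\varepsilon_j^2)(|a_j|+|s|).
\]
Integrate from $c_j$ to $b_j-a_j^2$, move the term $\frac t2\psi_j(t)a_j^2$ into the error, and average over $j$. This gives, for all $t$,
\begin{equation}\label{lin}
\left|\hat\varphi(t)-\hat\varphi_0(t)+\tfrac t2\av{\psi(t)(b-c)}\right|\le C(|t|+t^2)\,\av{(1+\varepsilon^2)(a^2+b^2+c^2)} .
\end{equation}
The average on the right is free of $t$, and is $o_P(n^{-1/2})$ by Lemma~\ref{lemab}(ii) and \eqref{c}.

We now replace $\psi_j(t)$ by its mean $\varphi'(t)$. The function
\[
G_j(t)=\frac{\psi_j(t)-\varphi'(t)}{1+|t|}
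\]
and its derivative are bounded by $C(1+\varepsilon_j^2)/(1+|t|)$. So $G_j$ is a centered element of $\HH$, independent of $X_j$, with $E\|G_j\|_\HH^2\le CE(1+\varepsilon^4)<\infty$. Lemma~\ref{lemab}(iii) gives $\|\av{Gb}\|_\HH=o_P(n^{-1/2})$. Each of the $p$ components of $\av{G\dot\sigma^2/\sigma^2}$ is an average of independent centered elements of $\HH$, hence $O_P(n^{-1/2})$, and then \eqref{c} gives $\|\av{Gc}\|_\HH=O_P(1/n)$. By \eqref{sob},
\begin{equation}\label{dec}
\sup_t\frac{|\av{\psi(t)(b-c)}-\varphi'(t)\av{b-c}|}{1+|t|}\le\|\av{G(b-c)}\|_\HH=o_P(n^{-1/2}).
\end{equation}

Finally, Lemma~\ref{lemab}(iv), \eqref{c} and \eqref{theta} yield
\begin{equation}\label{mean}
\av{b-c}=\av\eta-\mu^T(\hat\theta-\theta_0)+o_P(n^{-1/2})=\av{\eta D(X)}+o_P(n^{-1/2}).
\end{equation}
Let $\Delta(t)=\sqrt n\{\hat\varphi(t)-\hat\varphi_0(t)+\frac t2\varphi'(t)\av{\eta D(X)}\}$. Since $|\varphi'|\le1$, \eqref{lin}--\eqref{mean} show that $\sup_{t\neq0}|\Delta(t)|/(|t|+t^2)=o_P(1)$, and $\Delta(0)=0$. The theorem follows with $R_2(t)=\Delta(t)/(|t|+t^2)$ for $t\ne0$, $R_2(0)=0$, and $R_1(t)={\rm sign}(t)R_2(t)$. $\Box$

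\pf{Proof of Corollary \ref{law}}
As $\int(1+t^4)w(t)dt<\infty$, we have $\|\Delta\|_w=o_P(1)$. Hence $(nT_n)^{1/2}=\frac12\|t\varphi'(t)\|_w\,|\sqrt n\av{\eta D(X)}|+o_P(1)$, and the central limit theorem applies. $\Box$

\pf{Proof of Theorem \ref{local}}
Lemma~\ref{lemW} does not involve $\sigma$. The bounds in Lemma~\ref{lemab} depend on $\sigma$ only through its Lipschitz constant and its infimum, and on $G$ only through the stated moment bound. Both lemmas therefore hold under $H_{1,n}$.

In the proof of \eqref{theta} the two uniform limits are those of the limiting model. The expression \eqref{score} gains the term $n^{-1/2}\av{r(X)\dot\sigma^2}$, and replacing $\sigma_j^2$ by $\sigma^2(X_j;\theta_0)$ in $\av{\sigma^2\dot\sigma^2\eta}$ costs $O_P(1/n)$. Thus the right side of \eqref{theta} gains $\Omega^{-1}E\{r(X)\dot\sigma^2(X;\theta_0)\}$, and \eqref{c} becomes
\[
c_j=\frac{(\hat\theta-\theta_0)^T\dot\sigma_j^2-n^{-1/2}r(X_j)}{\sigma^2(X_j;\theta_0)}+O_P(1/n).
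\]
The main term is again a combination of fixed bounded functions of $X_j$ with $O_P(n^{-1/2})$ coefficients, so \eqref{lin} and \eqref{dec} are handled as before. In \eqref{mean}, $\sqrt n\av{b-c}$ gains
\[
E\{r(X)/\sigma^2(X;\theta_0)\}-\mu^T\Omega^{-1}E\{r(X)\dot\sigma^2(X;\theta_0)\}=d.\qquad\Box
\]

\section*{References}

\bib Bierens HJ (1983) Uniform consistency of kernel estimators of a regression function under generalized conditions. \emph{J. Amer. Statist. Assoc.} 78, 699--707.

\bib Dette H, Hetzler B (2009) A simple test for the parametric form of the variance function in nonparametric regression. \emph{Ann. Inst. Statist. Math.} 61, 861--886.

\bib Dette H, Neumeyer N, Van Keilegom I (2007) A new test for the parametric form of the variance function in non-parametric regression. \emph{J. Roy. Statist. Soc. Ser. B} 69, 903--917.

\bib Gin\'e E, Nickl R (2008) A simple adaptive estimator of the integrated square of a density. \emph{Bernoulli} 14, 47--61.

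\bib Hansen BE (2008) Uniform convergence rates for kernel estimation with dependent data. \emph{Econometric Theory} 24, 726--748.

\bib Hu Y, Li H, Tan F (2022) Testing the parametric form of the conditional variance in regressions based on distance covariance. arXiv:2205.08676.

\bib Hu\v{s}kov\'a M, Neumeyer N, Niebuhr T, Selk L (2016) Specification testing in nonparametric AR-ARCH models. arXiv:1610.03215.

\bib Jennrich RI (1969) Asymptotic properties of non-linear least squares estimators. \emph{Ann. Math. Statist.} 40, 633--643.

\bib M\"uller UU, Schick A, Wefelmeyer W (2004) Estimating linear functionals of the error distribution in nonparametric regression. \emph{J. Statist. Plann. Inference} 119, 75--93.

\bib Pardo-Fern\'andez JC, Jim\'enez-Gamero MD (2018) A model specification test for the variance function in nonparametric regression. arXiv:1807.08702.

\bib Pardo-Fern\'andez JC, Jim\'enez-Gamero MD, El Ghouch A (2015) Tests for the equality of conditional variance functions in nonparametric regression. \emph{Electron. J. Stat.} 9, 1826--1851.

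\bib Parzen E (1962) On estimation of a probability density function and mode. \emph{Ann. Math. Statist.} 33, 1065--1076.

\end{document}
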